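\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{definition}[equation]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\lcm}{lcm}

\title{Which large multisets can be divided without envy?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the division of a multiset of indivisible items of $t$ types among $n$ agents with additive valuations. Group the agents by valuation, up to positive scaling, and let $r$ be the gcd of the group sizes. Gorantla, Marwaha, and Velusamy proved that a complete envy-free (EF) allocation exists if the number of items of every type is large enough and divisible by $r$. We strengthen their theorem in three ways.
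\begin{enumerate}
\item An exact criterion: Once every type has enough items, a complete EF allocation exists \emph{if and only if} the vector of multiplicities lies in an explicit lattice. Values may be real and of either sign. This answers their question of which valuations admit a complete EF allocation of every such multiset.
\item A tight threshold: For integer values of magnitude at most $W$, the criterion is a single congruence, and $30n^2W/r$ items of each type are enough. This bound does not depend on $t$, and for $n,t\ge2$ and $W\ge4$ it is optimal in the worst case up to an absolute constant.
\item Efficiency: For $t\ge2$ and positive values, if no two agents value any pair of types in the same ratio, then with enough items of each type there is a complete allocation that is both EF and fractionally Pareto optimal.
\end{enumerate}
\end{abstract}

\tableofcontents

\section{Introduction}

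A basic task in fair division is to hand out a collection of indivisible items, leaving none behind, so that no agent would rather have another agent's bundle. Such an allocation is called complete and \emph{envy-free (EF)}. It may well fail to exist: two agents who like apples cannot share an odd number of them in this way, however large the number is.

Gorantla, Marwaha, and Velusamy \cite{GMV} showed that this difficulty can disappear when there are several types of items and the agents disagree about them. Let $r$ be the gcd of the sizes of the groups of agents with identical valuations. Their main theorem gives a complete EF allocation whenever the number of items of each type is a sufficiently large multiple of $r$. Later work made ``sufficiently large'' explicit \cite{GMP,GNS}. The divisibility condition arises because the construction gives the same bundle to all members of a group.

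Envy-freeness, however, only requires their bundles to have the same \emph{value}. For example, say there are two types of items, $100$ agents who value them at $(1,1)$, and $100$ agents who value them at $(1,3)$. The theorem of \cite{GMV} applies to one large multiset in $10^4$. We will see that a large multiset has a complete EF allocation exactly when its total number of items is even. If $(1,3)$ is changed to $(1,2)$, every large multiset has one. A four-agent example of the latter kind was worked out in \cite{GMV}, and the characterization of all valuations that behave this way was left open \cite[Section 1.3, Question 2]{GMV}.

In this paper, we determine, for all additive valuations, which large multisets have a complete EF allocation. For integer values we find the order of the worst-case threshold, and for generic positive values and at least two types we show that the allocation can also be made efficient.

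\subsection{Setup}\label{sec:setup}

A multiset of items of $t$ types is a vector $m\in\Z_{\ge0}^t$. Inequalities and congruences between vectors are coordinatewise, $\one$ is the all-ones vector, and $e_1,\dots,e_t$ are the unit vectors. Agent $i\in[n]$ has a nonzero vector $v_i\in\R^t$ of item values $v_i(a)$, and values a bundle $z$ at $v_i\cdot z$. Unless we say otherwise, item values may have either sign.

A \emph{complete allocation} of $m$ is a tuple $x=\langle x_1,\dots,x_n\rangle$ of vectors in $\Z_{\ge0}^t$ whose \emph{total} $\sigma(x):=\sum_i x_i$ equals $m$. In a \emph{fractional} allocation the bundles lie in $\R_{\ge0}^t$. We say that a complete allocation $x$ is
\begin{itemize}
\item EF if $v_i\cdot x_i\ge v_i\cdot x_{i'}$ for all agents $i,i'$, and
\item \emph{fractionally Pareto optimal (fPO)} if no fractional allocation of $m$ gives every agent at least as much value as $x$ does and some agent more.
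\end{itemize}

Two valuations are \emph{identical} if one is a positive multiple of the other, and \emph{distinct} otherwise. Let $N_1,\dots,N_d$ be the groups of agents with identical valuations, and put $n_j:=|N_j|$ and $r:=\gcd(n_1,\dots,n_d)$. After rescaling, all agents in $N_j$ have the same vector $w_j$.

The valuations are \emph{$W$-bounded}, for a positive integer $W$, if each is identical to an integer vector with entries in $[-W,W]$. In that case we always take $w_j$ to be a \emph{primitive} integer vector, i.e., one whose entries have gcd $1$. Then $\|w_j\|_\infty\le W$.

\subsection{Our results}

\subsubsection{Result 1: An exact criterion for EF with enough items}

The criterion involves the exchanges of items to which a group is indifferent.

\begin{definition}
Let $\Lambda_j:=\{z\in\Z^t: w_j\cdot z=0\}$ for $j\in[d]$, and let
\[
\cL:=r\Z^t+\Lambda_1+\dots+\Lambda_d .
\]
\end{definition}

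\begin{theorem}\label{thm:main}
For any additive valuations, there is a $\mu\in\mathbb N$ such that a multiset $m\ge\mu\one$ has a complete EF allocation if and only if $m\in\cL$. The ``only if'' direction holds for every multiset.
\end{theorem}

The main theorem of \cite{GMV} is the ``if'' direction for nonnegative values and $m\in r\Z^t$. Their question has the following answer.

\begin{corollary}\label{cor:all}
The following are equivalent for additive valuations.
\begin{enumerate}
\item For some $\mu$, every multiset $m\ge\mu\one$ has a complete EF allocation.
\item $\cL=\Z^t$.
\item For every prime $p$ dividing $r$, the reductions of $\Lambda_1,\dots,\Lambda_d$ modulo $p$ together span $\mathbb F_p^t$.
\end{enumerate}
\end{corollary}

The two converses considered in \cite{GMV} are the extreme cases. If the entries of each $w_j$ are linearly independent over $\mathbb Q$, then $\cL=r\Z^t$.\footnote{The arXiv text of \cite{GMV} assumes here only that the ratios of item values are irrational. That suffices for $t=2$ but not for $t\ge3$: two agents with values $(1,\sqrt2,1+\sqrt2)$ can divide $m=(1,1,1)$ without envy.} If $d=1$ and $n\ge2$, then the third condition fails because $\Lambda_1$ has rank less than $t$.

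The proof allows bundles to have negative entries. The totals of such EF allocations form a group, so we can identify them by exhibiting generators. Negative entries are removed at the end by adding a common bundle to everyone.

\subsubsection{Result 2: The threshold for integer values}

For integer values, both $\cL$ and $\mu$ can be made explicit.

\begin{theorem}\label{thm:upper}
Suppose that the valuations are $W$-bounded. Let $q$ be the gcd of $r$ and all the numbers
\[
w_j(a)w_1(b)-w_j(b)w_1(a),\qquad j\in[d],\quad a,b\in[t].
\]
Then $\cL=\{m\in\Z^t: w_1\cdot m\equiv0\pmod q\}$, and Theorem~\ref{thm:main} holds with $\mu=30n^2W/r$.
\end{theorem}

Above this threshold, existence is therefore decided by computing a gcd. The multisets with a complete EF allocation have density $1/q$, while those covered by \cite{GMV} have density $r^{-t}$. The dependence of $\mu$ on $n$, $r$, and $W$ is simultaneously optimal.

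\begin{theorem}\label{thm:lower}
For all $n\ge2$, $t\ge2$, $W\ge4$, and every positive divisor $r$ of $n$, there are nonnegative $W$-bounded valuations with these parameters for which Theorem~\ref{thm:main} requires $\mu\ge n^2W/(4r)$.
\end{theorem}

The difficulty in the upper bound is that there are up to $n^t$ residue classes of $m$ modulo $n$ to realize. We reduce the problem to a quotient group of order only $n/r$, and we generate that group by EF allocations whose entries are $O(W)$.

\subsubsection{Result 3: EF and Pareto optimality with enough items}

The allocations constructed above stay close to the equal split, so they can be very wasteful. We show that, generically, no waste is needed.

\begin{definition}
Valuations with positive item values are \emph{$k$-separated} if, for every two types $a\ne b$, at most $k$ agents share any one value of the ratio $v_i(a)/v_i(b)$.
\end{definition}

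All positive valuations are $n$-separated, and all outside a set of measure zero are $1$-separated.

\begin{theorem}\label{thm:po}
Let $t\ge2$, and suppose that the valuations are positive and $k$-separated. There is a $\mu\in\mathbb N$ such that every multiset $m\ge\mu\one$ with $m\equiv0\pmod{\lcm(1,\dots,k)}$ has a complete allocation that is EF and fPO. In particular, for $k=1$ every multiset $m\ge\mu\one$ has one.
\end{theorem}

Here $\mu$ depends on the valuations, but it is uniform over all proportions of the types in $m$. We do not give an explicit bound on it. In Section~\ref{sec:counter} we show that the modulus $\lcm(1,\dots,k)$ is best possible, even for pairwise distinct valuations. So the condition $r=1$ alone does not make EF compatible with efficiency.

For the proof, we show that a single price vector supports fractional EF allocations of all multisets slightly smaller than $m$. We set aside a bounded number of items, round a fractional allocation of the rest, and use the reserved items to remove the resulting envy at the same prices.

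\subsection{Future questions}
\begin{enumerate}
\item For $W$-bounded valuations and $k=1$, is the threshold in Theorem~\ref{thm:po} polynomial in $n$, $t$, and $W$?
\item Which valuations, beyond the $1$-separated ones, admit a complete EF and fPO allocation of every multiset with enough items of each type?
\end{enumerate}

\subsection{Related work}

Previous thresholds concern the case $m\in r\Z^t$ and are expressed through a measure $\delta$ of dissimilarity between groups. With $\delta$ the least angle between distinct valuations, \cite{GMV} proves $\mu=O(n^2\sqrt t/(r\delta))$ for $d=2$, $\mu=O(n^2/(r\delta))$ for $t=2$, and a lower bound $\Omega(n^2/(r\delta))$ using irrational values. Gagushin, Mertzanidis, and Psomas \cite{GMP} prove $\mu=O(tn^3/(r\delta^2))$ for all $d$ and $t$, and also treat chores. Garg, Narayan, and Shen \cite{GNS} obtain the optimal dependence on $n$ and $r$ with a different dissimilarity parameter.

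On $r\Z^t$, the angular bounds are incomparable with Theorem~\ref{thm:upper}. The angle can be constant while $W$ is huge, but it is $\Theta(W^{-2})$ for $(W,W-1)$ and $(W-1,W-2)$. Outside $r\Z^t$, no bound in terms of $n$, $t$, and $\delta$ is possible (see Section~\ref{sec:lower}).

Bentert, Bredereck, Deltl, Jain, and Kellerhals \cite{BBDJK} characterize when the envy in a given allocation can be removed by adding goods from an unlimited supply. Their supply need not be used up, so the lattice $\cL$ does not arise. We borrow their device of letting all agents choose between two bundles that one agent values equally.

EF allocations exist with high probability for many random valuations \cite{DGKPS,MS}, and can then often be made Pareto optimal \cite{DGKPS,BG}. For fixed valuations of goods, efficiency is known to be compatible with relaxations of EF: envy-freeness up to one good in general \cite{BKV}, and up to any good for two types with positive values \cite{DDIS}. The closest work to Theorem~\ref{thm:po} is that of Zeng and Psomas \cite{ZP}. By perturbing market budgets, they find an efficient \emph{fractional} allocation in which agents strictly prefer their own bundles, except inside cliques of agents with equal bundles. Our Lemma~\ref{lem:reserve} uses the same idea. The additional issue for us is that the items of a clique must be divided exactly.

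\section{Complete EF allocations of large multisets}

A \emph{signed allocation} is a tuple $x=\langle x_1,\dots,x_n\rangle$ of vectors in $\Z^t$. Its total and the EF property are defined as before, and its \emph{size} is $\|x\|:=\max_{i,a}|x_{i,a}|$. The agentwise sum of signed EF allocations is EF. Under this sum, totals add and sizes are subadditive.

\begin{lemma}\label{lem:shift}
Let $x$ be a signed EF allocation. If $m\equiv\sigma(x)\pmod n$ and $m\ge2n\|x\|\one$, then $m$ has a complete EF allocation.
\end{lemma}
\begin{proof}
Add the integer vector $(m-\sigma(x))/n$ to every bundle. This preserves EF and makes the total $m$. Every entry of type $a$ is now at least $m_a/n-2\|x\|\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:group}
The set $\mathcal S$ of totals of signed EF allocations equals $\cL$.
\end{lemma}
\begin{proof}
Let $x$ be a signed EF allocation, and let $y_j$ be the bundle of some member of $N_j$. Members of $N_j$ do not envy one another, so $x_i-y_j\in\Lambda_j$ for all $i\in N_j$. Hence $\sigma(x)\in\sum_j n_jy_j+\sum_j\Lambda_j\subseteq\cL$.

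For the reverse inclusion, note that $\mathcal S$ is closed under addition. It contains $n\Z^t$, since giving everyone the same bundle is EF. As $-s=(n-1)s+n(-s)$, it is also closed under negation. So $\mathcal S$ is a group.

For $K>0$, let $x^K$ give each member of $N_j$ the bundle $y_j^K:=\lfloor Kw_j/\|w_j\|_2\rfloor$, rounded coordinatewise. (Bundles linear in the normalized valuation also underlie the Relative Norm mechanism of \cite{GMP}.) For $j\ne j'$, the angle $\theta_{jj'}$ between $w_j$ and $w_{j'}$ is positive, so
\[
w_j\cdot(y_j^K-y_{j'}^K)=K\|w_j\|_2(1-\cos\theta_{jj'})+O(1)\longrightarrow\infty\qquad\text{as }K\to\infty .
\]
Thus $x^K$ is EF for large $K$. Moreover, any fixed change to its bundles creates no envy between different groups once $K$ is large enough. The following two changes create no envy inside a group either:
\begin{itemize}
\item adding a vector $z\in\Z^t$ to the bundle of every member of $N_j$;
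\item adding a vector $\lambda\in\Lambda_j$ to the bundle of one member of $N_j$.
\end{itemize}
Subtracting $\sigma(x^K)\in\mathcal S$ from the resulting totals gives $n_jz\in\mathcal S$ and $\lambda\in\mathcal S$. Since $\sum_jn_j\Z^t=r\Z^t$, we conclude that $\cL\subseteq\mathcal S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Necessity is immediate from Lemma~\ref{lem:group}. The vectors of $\cL$ fall into finitely many classes modulo $n$. For each class, choose a signed EF allocation whose total lies in it. Lemma~\ref{lem:shift} gives sufficiency for any $\mu$ that is at least $2n$ times the largest size of a chosen allocation.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Since $r\Z^t\subseteq\cL$, every coset of $\cL$ in $\Z^t$ contains a vector $m\ge\mu\one$, whatever $\mu$ is. So the first two conditions are equivalent by Theorem~\ref{thm:main}. The finite abelian group $A:=\Z^t/\cL$ satisfies $rA=0$. It is therefore trivial if and only if $A/pA$ is trivial for every prime $p\mid r$. For such $p$, the group $A/pA$ is the quotient of $\mathbb F_p^t$ by the span of the reductions of the $\Lambda_j$.
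\end{proof}

\subsection{Bounds on \texorpdfstring{$\mu$}{mu} for integer values}

Throughout this subsection, the valuations are $W$-bounded. Define
\[
\kappa^j_{ab}:=w_j(a)e_b-w_j(b)e_a\in\Lambda_j,\qquad a,b\in[t].
\]
These vectors generate $\Lambda_j$. Indeed, $w_j$ is primitive, so there is a $y\in\Z^t$ with $w_j\cdot y=1$, and every $z\in\Lambda_j$ satisfies
\[
\sum_{a,b}y_az_b\,\kappa^j_{ab}=(w_j\cdot y)z-(w_j\cdot z)y=z .
\]
Consequently, the image of $\cL$ under $z\mapsto w_1\cdot z$ is generated by $r$ and the numbers $w_1\cdot\kappa^j_{ab}$, so it is $q\Z$. Since $\cL$ contains the kernel $\Lambda_1$ of this map, we obtain the first assertion of Theorem~\ref{thm:upper}:
\begin{equation}\label{eq:cong}
\cL=\{m\in\Z^t: w_1\cdot m\equiv0\pmod q\}.
\end{equation}

\subsubsection{Upper bound on \texorpdfstring{$\mu$}{mu}}

We use a standard fact about finite groups.

\begin{lemma}\label{lem:diam}
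If a set $S$ generates an abelian group of finite order $h$, then every element of the group is a sum of at most $h-1$ elements of $S$, with repetition allowed.
\end{lemma}
\begin{proof}
The group is finite, so every element is a sum of elements of $S$. In a shortest such sum, the partial sums, including the empty one, are all different.
\end{proof}

We also need short integer solutions of one linear equation. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:short}
Let $w\in\Z^t$ be primitive, let $a$ be a type with $|w(a)|=h:=\|w\|_\infty$, and let $\Lambda:=\{z\in\Z^t:w\cdot z=0\}$.
\begin{enumerate}
\item[(i)] For every integer $s$ with $|s|\le h$, there is a $y\in\Z^t$ with $w\cdot y=s$, $\sum_{b\ne a}|y_b|\le h-1$, and $\|y\|_\infty\le h$.
\item[(ii)] For every $\lambda\in\Lambda$ and every integer $k\ge1$, there are $z_1,\dots,z_k\in\Lambda$ with $\|z_l\|_\infty\le6h$ for all $l$ and $z_1+\dots+z_k\equiv\lambda\pmod k$.
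\end{enumerate}
\end{lemma}

The next two lemmas build small signed EF allocations from finite \emph{menus} of vectors in $\Lambda_j$. An agent outside $N_j$ who takes a favorite vector from the menu envies no bundle on it. The members of $N_j$ value everything on the menu at zero, so we are free to choose their bundles.

\begin{lemma}\label{lem:kernel}
For every $j\in[d]$, $\lambda\in\Lambda_j$, and integer $k\ge1$, there is a signed EF allocation of size at most $6W\lceil k/n_j\rceil$ whose total is congruent to $\lambda$ modulo $k$.
\end{lemma}
\begin{proof}
Take the menu $\{z\in\Lambda_j:\|z\|_\infty\le6W\lceil k/n_j\rceil\}$. Give every agent outside $N_j$ a favorite vector from it, and let $\lambda_0\in\Lambda_j$ be the sum of these bundles. Apply Lemma~\ref{lem:short}(ii) to $\lambda-\lambda_0$. Distribute the resulting $k$ vectors among the members of $N_j$, at most $\lceil k/n_j\rceil$ to each, and let each member's bundle be the sum of the vectors received. All bundles are on the menu, so the allocation is EF. Its total is congruent to $\lambda$ modulo $k$.
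\end{proof}

\begin{lemma}\label{lem:gen}
Let $T$ be the set of vectors in $r\Z^t$ that are totals of signed EF allocations of size at most $3W$. Then $T$ generates $r\Z^t$.
\end{lemma}

We first show how the upper bound follows, and then return to this lemma.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In view of \eqref{eq:cong} and Lemma~\ref{lem:shift}, it suffices to find, for each $m\in\cL$, a signed EF allocation of size at most $15nW/r$ with total congruent to $m$ modulo $n$.

\emph{Step 1.} Write $m\equiv\lambda_1+\dots+\lambda_d\pmod r$ with $\lambda_j\in\Lambda_j$. Apply Lemma~\ref{lem:kernel} to each $\lambda_j$ with $k=r$, and let $x^{(1)}$ be the sum of the $d$ allocations. Every $n_j$ is at least $r$, so $\|x^{(1)}\|\le6Wd\le6Wn/r$. The remainder $m':=m-\sigma(x^{(1)})$ lies in $r\Z^t$.

\emph{Step 2.} If $w_1\cdot y=1$, then $\Z^t=\Z y\oplus\Lambda_1$. Hence the subgroup $n\Z^t+r\Lambda_1=n\Z y\oplus r\Lambda_1$ has index $n/r$ in $r\Z^t$. By Lemmas~\ref{lem:gen} and~\ref{lem:diam}, $m'$ is congruent modulo this subgroup to a sum of fewer than $n/r$ elements of $T$. Let $x^{(2)}$ be the sum of the corresponding allocations. Then $\|x^{(2)}\|\le3Wn/r$, and $m'-\sigma(x^{(2)})\equiv\lambda\pmod n$ for some $\lambda\in\Lambda_1$.

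\emph{Step 3.} Apply Lemma~\ref{lem:kernel} to $\lambda$ with $j=1$ and $k=n$. This gives an allocation $x^{(3)}$ with $\sigma(x^{(3)})\equiv\lambda\pmod n$ and $\|x^{(3)}\|\le6W\lceil n/n_1\rceil\le6Wn/r$.

The sum $x^{(1)}+x^{(2)}+x^{(3)}$ is the required allocation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gen}]
Let $H$ be the group generated by $T$. It suffices to show that $n_j\Z^t\subseteq H$ for every $j$. Fix $j$, and write $w=w_j$ and $\kappa_{ab}=\kappa^j_{ab}$. In the allocations below, each group other than $N_j$ makes one choice for all its members.

First, fix any $a,b\in[t]$, and let the other groups choose from the menu $\{0,\kappa_{ab}\}$. In $N_j$, give $\kappa_{ab}$ either to nobody or to exactly $r$ members, and give $0$ to the rest. Both allocations are EF, have size at most $W$, and have totals in $r\Z^t$. The totals differ by $r\kappa_{ab}$. Therefore $r\Lambda_j\subseteq H$.

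Next, choose $a$ with $|w(a)|=h:=\|w\|_\infty$, and let $y$ be given by Lemma~\ref{lem:short}(i) with $s=1$. Then
\begin{equation}\label{eq:y}
w(a)\,y=e_a+\sum_{b\ne a}y_b\,\kappa_{ab}.
\end{equation}
Put $c:=\lceil W/h\rceil+1$. Give $y$ to every member of $N_j$, and let the other groups choose from the menu $\{\pm c\kappa_{ab}:b\in[t]\}$. The size of this allocation is at most $ch\le W+2h\le3W$.

We claim that it is EF. Members of $N_j$ value $y$ at $1$ and the menu at $0$. Consider another group, with valuation $w'$, and put $D:=\max_b|w'\cdot\kappa_{ab}|$. Its members obtain value $cD$ and envy no bundle on the menu, so we only have to check that $w'\cdot y\le cD$.
\begin{itemize}
\item If $D=0$, then $w'=(w'(a)/w(a))\,w$. The factor is negative because the valuations are distinct and nonzero. So $w'\cdot y<0$.
\item Otherwise $D\ge1$, since $D$ is an integer, and \eqref{eq:y} gives
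\[
|w'\cdot y|\le\frac{W+(h-1)D}{h}\le\Big(\frac Wh+1\Big)D\le cD .
\]
\end{itemize}
This proves the claim. The total of the allocation lies in $n_jy+r\Lambda_j\subseteq r\Z^t$, so it belongs to $T$, and hence $n_jy\in H$. Since $\Z^t=\Z y+\Lambda_j$ and $r\mid n_j$, we get $n_j\Z^t\subseteq H$.
\end{proof}

\subsubsection{Lower bound on \texorpdfstring{$\mu$}{mu}}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may take $t=2$, because types that everyone values at zero affect neither \eqref{eq:cong} nor the existence of a complete EF allocation.

\emph{Case (i): $r<n$.} As in the lower bound of \cite{GMV}, we use groups of sizes $n_1=n-r\ge n/2$ and $n_2=r$. Let $w_1=(1,1)$ and $w_2=(W-1,W)$. Then $q=1$, so $\cL=\Z^2$.

Suppose that $m_1+m_2\equiv r\pmod n$ and that $x$ is a complete EF allocation of $m$. Agents in $N_1$ only count items. So they all hold the same number $k$ of items, and nobody holds more. The shortfall $nk-m_1-m_2$ is nonnegative and congruent to $n-r$ modulo $n$, so it is at least $n-r$. Hence some agent $i'\in N_2$ holds $k-s$ items, where $s\ge(n-r)/r$. This agent does not envy any $i\in N_1$, which means that
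\[
W(k-s)-x_{i',1}\ge Wk-x_{i,1}.
\]
Thus $x_{i,1}\ge Ws$ for all $i\in N_1$, and $m_1\ge(n-r)^2W/r$.

Now take $m_1=(n-r)^2W/r-1$ and any $m_2\ge m_1$ with $m_1+m_2\equiv r\pmod n$. This multiset lies in $\cL$ and has no complete EF allocation. So $\mu\ge m_1+1\ge n^2W/(4r)$.

\emph{Case (ii): $r=n$.} Give everyone the valuation $w_1=(1,W)$, so that $q=n$. Take $m_1=(n-1)W-n\ge nW/4$ and any $m_2\ge m_1$ with $m_2\equiv1\pmod n$. Then $n$ divides $m_1+Wm_2$, so $m\in\cL$. In a complete EF allocation, every bundle would have value $(m_1+Wm_2)/n$. But some bundle has at least $(m_2+n-1)/n$ items of type $2$. This forces $m_1\ge(n-1)W$, a contradiction. So $\mu>m_1\ge n^2W/(4r)$.
\end{proof}

\begin{remark}
The threshold in Theorem~\ref{thm:main} is not bounded by any function of $n$, $t$, and a lower bound on the angles between valuations. Let $W$ be even, $w_1=(1,W)$, $w_2=(W,1)$, and $n_1=n_2=2$. Then $q=\gcd(2,W^2-1)=1$. In a complete EF allocation of $m=(W-1,W-1)$, the two bundles in a group would differ by an integer multiple of $(W,-1)$ or of $(1,-W)$. They would therefore be equal, which is impossible because $m_1$ is odd. So $\mu\ge W$, although the angle tends to $\pi/2$ as $W$ grows.
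\end{remark}

\section{EF and fPO allocations of large multisets}

In this section $t\ge2$, the valuations are positive and $k$-separated, and $\ell:=\lcm(1,\dots,k)$.

\subsection{Preliminaries}

Given weights $\alpha\in\R^n_{>0}$, define prices $p_a:=\max_i\alpha_iv_i(a)$ and the \emph{price graph}
\[
G(\alpha):=\{(i,a)\in[n]\times[t]:\alpha_iv_i(a)=p_a\}.
\]
We view it as a bipartite graph whose vertices are all the agents and all the types. There are only finitely many price graphs. An allocation $x$ is \emph{supported} on $G$ if $x_{i,a}>0$ implies $(i,a)\in G$. A complete fractional allocation maximizes $\sum_i\alpha_i\,v_i\cdot x_i$ if and only if it is supported on $G(\alpha)$. In particular, a complete allocation supported on a price graph is fPO.

The next lemma is the price-raising step familiar from algorithms for Fisher markets \cite{DPSV}.

\begin{lemma}\label{lem:conn}
Every price graph is contained in a connected price graph.
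\end{lemma}
\begin{proof}
It suffices to show that a disconnected $G(\alpha)$ is strictly contained in another price graph. Every type has a neighbor. If some agent is isolated, let $C$ be that one-vertex component. Otherwise every component contains both an agent and a type, and we let $C$ be any component. In both cases $C$ contains an agent and misses a type.

Let $\gamma>1$ be the minimum of $p_a/(\alpha_iv_i(a))$ over agents $i\in C$ and types $a\notin C$. Multiply the weights of the agents in $C$ by $\gamma$. The prices of the types in $C$ are multiplied by $\gamma$, and the other prices do not change. All edges survive, and a pair attaining the minimum becomes a new edge.
\end{proof}

For a connected price graph $G$, let $S_i\ne\varnothing$ be the set of types adjacent to agent $i$. We call $i$ and $i'$ \emph{twins} in $G$ if $S_i=S_{i'}$.

\subsection{Proof of Theorem~\ref{thm:po}}

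The proof rests on two lemmas. The first supplies the items that we hold in reserve. The second lets us choose the graph before we know which items are reserved.

\begin{lemma}\label{lem:reserve}
For every connected price graph $G$ and every $K>0$, there is an allocation $z$ with entries in $\ell\Z_{\ge0}$, supported on $G$, in which twins have equal bundles and $v_i\cdot z_i\ge v_i\cdot z_{i'}+K$ whenever $i$ and $i'$ are not twins.
\end{lemma}

\begin{lemma}\label{lem:stable}
There is an $\eta\in(0,1)$, depending only on the valuations, with the following property. For every $m\in\R^t_{>0}$ there is a connected price graph $G$ such that every $m'$ with $(1-\eta)m\le m'\le m$ has a complete fractional EF allocation supported on $G$.
\end{lemma}

We deduce the theorem before proving them.

\begin{proof}[Proof of Theorem~\ref{thm:po}]
Let $K:=2n\ell\max_i\|v_i\|_1$. For each connected price graph $G$, fix an allocation $z^G$ as in Lemma~\ref{lem:reserve}. Choose $\mu\ge1$ so that $\sigma(z^G)\le\eta\mu\one$ for all these finitely many graphs.

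Let $m\ge\mu\one$ with $m\equiv0\pmod\ell$, and let $G$ be the graph that Lemma~\ref{lem:stable} gives for $m$. The vector $m':=m-\sigma(z^G)$ satisfies $(1-\eta)m\le m'\le m$ and $m'\equiv0\pmod\ell$. Let $x$ be a complete fractional EF allocation of $m'$ supported on $G=G(\alpha)$.

\emph{Step 1: Equalizing twins.} If $i$ and $i'$ are twins, then $\alpha_iv_i$ and $\alpha_{i'}v_{i'}$ both agree with $p$ on all the types that either agent holds. Neither envies the other, so $p\cdot x_i=p\cdot x_{i'}$. Replace the bundles in each class of twins by their average. Every agent keeps the same value for their own bundle, and does not envy an average of bundles that they did not envy. So we may assume that twins have equal bundles in $x$.

\emph{Step 2: Rounding.} Round every entry of $x$ down to a multiple of $\ell$. For each type $a$, the number of items left over is a multiple of $\ell$ and is less than $n\ell$. Since $G$ is connected and $t\ge2$, some agent is adjacent to both $a$ and another type $b$. Every agent $i$ in that agent's class of twins is adjacent to $a$ and $b$, and so has $v_i(a)/v_i(b)=p_a/p_b$. The class therefore has at most $k$ members, and its size divides $\ell$. Share the leftover items of type $a$ equally among its members.

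This gives a complete integral allocation $y$ of $m'$, supported on $G$, in which twins have equal bundles. Each entry of $y$ is within $n\ell$ of the corresponding entry of $x$. Hence $v_i\cdot y_i\ge v_i\cdot y_{i'}-K$ for all $i,i'$.

\emph{Step 3: Adding the reserve.} The allocation $y+z^G$ is a complete allocation of $m$ supported on $G$, so it is fPO. Twins have equal bundles in it. Between other agents, the margin $K$ in $z^G$ covers any envy in $y$. So it is EF.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reserve}]
Write $G=G(\alpha)$, with prices $p$. For $\varepsilon>0$, let agent $i$ spend a budget of $1+\varepsilon|S_i|$ evenly on the types in $S_i$. That is, put
\[
f_{i,a}:=\frac{1+\varepsilon|S_i|}{|S_i|\,p_a}\quad\text{for }a\in S_i,\qquad f_{i,a}:=0\quad\text{otherwise}.
\]
Twins have equal bundles in $f$, and
\[
\alpha_i\,v_i\cdot f_{i'}=(1+\varepsilon|S_{i'}|)\cdot\frac1{|S_{i'}|}\sum_{a\in S_{i'}}\frac{\alpha_iv_i(a)}{p_a}.
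\]
For $i'=i$ this equals $1+\varepsilon|S_i|$. If $S_{i'}\subsetneq S_i$, it equals $1+\varepsilon|S_{i'}|$, which is smaller. If $S_{i'}\not\subseteq S_i$, the average on the right is less than $1$, so the whole expression is less than $1$ for small $\varepsilon$.

Fix $\varepsilon$ small enough that $v_i\cdot f_i>v_i\cdot f_{i'}$ for all pairs that are not twins. Then $z:=\ell\lfloor Rf\rfloor$ has the required properties for sufficiently large $R$, because the margins grow linearly in $R$ and the rounding errors stay bounded.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
We begin by choosing $\eta$. For a set $F\subseteq[n]\times[t]$ and a number $\tau$, consider the following system in the unknown $\beta\in\R^n$:
\begin{equation}\label{eq:sys}
\beta_i+\log v_i(a)\ge\beta_{i'}+\log v_{i'}(a)-\tau\qquad\text{for all }(i,a)\in F,\ i'\in[n].
\end{equation}
It is feasible for $\tau=0$ exactly when $F$ is contained in a price graph (take $\alpha_i=e^{\beta_i}$). For each $F$, the set of $\tau$ for which it is feasible is a projection of a polyhedron, and hence is closed. There are finitely many sets $F$. So we can fix $\tau>0$ such that every $F$ for which \eqref{eq:sys} is feasible is contained in a price graph. Choose $\eta\in(0,1)$ with $n\eta/(1-\eta)\le\tau^2/4$.

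Next, we recall the classical properties of the Eisenberg--Gale solution \cite{EG,Var}. Given $m\in\R^t_{>0}$, let $x$ maximize $\sum_i\log(v_i\cdot x_i)$ over the complete fractional allocations of $m$, and let $u_i:=v_i\cdot x_i>0$. First-order optimality, together with the positivity of the values, gives
\begin{equation}\label{eq:foc}
\sum_i\frac{v_i\cdot y_i}{u_i}\le n\qquad\text{for every fractional allocation $y$ with }\sigma(y)\le m .
\end{equation}
Equality holds for $y=x$, so $x$ is supported on the price graph $G(1/u)$ with weights $1/u_i$. If $p$ denotes its prices, then $v_i\cdot x_{i'}/u_i\le p\cdot x_{i'}=1$ for all $i,i'$. So $x$ is EF.

Now let $(1-\eta)m\le m'\le m$, and let $x'$ and $u'$ be a solution for $m'$ and its values. Put $\rho_i:=u_i'/u_i$. Applying \eqref{eq:foc} for $m$ to $y=x'$, and for $m'$ to $y=(1-\eta)x$, we get
\[
\sum_i\rho_i\le n,\qquad\sum_i\frac1{\rho_i}\le\frac n{1-\eta}.
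\]
Since $s^2\le e^s+e^{-s}-2$ for all real $s$, it follows that
\[
\sum_i(\log\rho_i)^2\le\sum_i\Big(\rho_i+\frac1{\rho_i}-2\Big)\le\frac{n\eta}{1-\eta}\le\frac{\tau^2}4 .
\]
Hence $|\log u_i'-\log u_i|\le\tau/2$ for every $i$.

Let $F$ be the union of the graphs $G(1/u')$ over all such $m'$. An edge $(i,a)$ of $G(1/u')$ satisfies $v_i(a)/u'_i\ge v_{i'}(a)/u'_{i'}$ for all $i'$. By the estimate above, $\beta_i:=-\log u_i$ therefore solves \eqref{eq:sys} for $F$. By the choice of $\tau$ and Lemma~\ref{lem:conn}, $F$ is contained in a connected price graph $G$. Each $x'$ is EF and is supported on $G$.
\end{proof}

\subsection{Counterexample to Theorem~\ref{thm:po} for smaller moduli}\label{sec:counter}

Let $2\le c\le k$. Consider three types and $n=c+1$ agents, with
\[
v_i=(1,\,1+\sqrt2,\,i)\quad\text{for }i\in[c],\qquad v_n=(1,\,1,\,n).
\]
These valuations are positive and $k$-separated. They are also pairwise distinct, so $r=1$.

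Suppose that $m_1\ge n(c+3m_2+nm_3)$, and let $x$ be a complete EF allocation of $m$ that is Pareto optimal, even just among integral allocations. By completeness and EF, every agent has value at least $m_1/n$, and so holds at least $c$ items of type $1$. We make two observations.
\begin{itemize}
\item Agent $n$ holds no item of type $2$. Otherwise, trading it to agent $1$ for one item of type $1$ would be a Pareto improvement.
\item No agent $i\in[c]$ holds an item of type $3$. Otherwise, trading it to agent $n$ for $c$ items of type $1$ would be a Pareto improvement.
\end{itemize}
So agents $1,\dots,c$ hold all the items of type $2$, and they hold only types on which their values agree. Their bundles must have equal value, and since $1+\sqrt2$ is irrational, the bundles are equal. Hence $c$ divides $m_2$.

If a modulus $\ell'$ is not a multiple of $c$, there are arbitrarily large multisets $m\equiv0\pmod{\ell'}$ that satisfy the inequality above and have $c\nmid m_2$. Therefore any modulus for which Theorem~\ref{thm:po} holds for all $k$-separated valuations is a multiple of $\lcm(1,\dots,k)$.

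\appendix
\section{Proof of Lemma~\ref{lem:short}}\label{app}

\begin{proof}
(i) Since $w$ is primitive and $h=|w(a)|$, the residues of the entries $w(b)$ with $b\ne a$ generate $\Z/h\Z$. By Lemma~\ref{lem:diam}, there are integers $y_b\ge0$ with $\sum_{b\ne a}y_b\le h-1$ and $\sum_{b\ne a}w(b)y_b\equiv s\pmod h$. Put
\[
y_a:=\frac1{w(a)}\Big(s-\sum_{b\ne a}w(b)y_b\Big)\in\Z .
\]
Then $w\cdot y=s$ and $|y_a|\le(h+h(h-1))/h=h$.

(ii) We first show that every $u\in\R^t$ with $w\cdot u=0$ is within distance $2h$ of $\Lambda$ in the maximum norm. Round the coordinates of $u$ to integers one at a time. Rounding a coordinate up and rounding it down change the inner product with $w$ by amounts of magnitude at most $h$, one nonnegative and one nonpositive. So we can keep the inner product in $[-h,h]$ throughout. We end with an integer vector $u'$ such that $s:=w\cdot u'$ is an integer with $|s|\le h$. Subtracting from $u'$ the vector that (i) gives for $s$ yields a point of $\Lambda$ within distance $1+h\le2h$ of $u$.

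Now choose $\lambda'\in\Lambda$ within distance $2h$ of $\lambda/k$, and put $u:=\lambda/k-\lambda'$. Then $w\cdot u=0$, $\|u\|_\infty\le2h$, and $ku=\lambda-k\lambda'\in\Lambda$. Let $\lambda_0:=0$ and $\lambda_k:=ku$. For $0<l<k$, choose $\lambda_l\in\Lambda$ within distance $2h$ of $lu$. The vectors $z_l:=\lambda_l-\lambda_{l-1}\in\Lambda$ satisfy
\[
\|z_l\|_\infty\le2h+\|u\|_\infty+2h\le6h,
\]
and their sum is $\lambda-k\lambda'\equiv\lambda\pmod k$.
\end{proof}

\end{document}
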